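# Exceptional Families, Recession Cones and the Number of Solutions of Complementarity Problems with Convex Components

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the nonlinear complementarity problem for continuous mappings whose components are convex outside a compact set. We give a condition on the recession functions, which may take the value $+\infty$, that is necessary and sufficient for all mappings with these recession functions to be without exceptional family of elements. This corrects and completes a sufficient condition of Obuchowska, which can fail when infinite values occur. We also prove an existence theorem that allows exceptional families. Those recession cones on which the corresponding components are negative divide the orthant into chambers, and every regular chamber with nonzero index contains a solution. When the union of the chambers is regular, the resulting lower bound on the number of solutions is attained after changing the mapping on a compact set. For mappings convex on the whole orthant, the theorem can give $2^n-1$ solutions where the topological degree gives one, and solvability where the degree is zero.

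**Key words:** Complementarity problem; Exceptional family of elements; Recession function; Topological degree

## 1. Introduction

For a continuous mapping $f:\mathbb R^n_+\to\mathbb R^n$, the complementarity problem $NCP(f)$ asks for $x\ge0$ with $f(x)\ge0$ and $\langle x,f(x)\rangle=0$. It describes equilibria and first order optimality conditions [1], and much of its theory concerns the existence of a solution.

Smith [14] and Isac, Bulavski and Kalashnikov [7] showed that an unsolvable problem has an exceptional family of elements (EFE). Classes of mappings without EFE were found by Isac and Obuchowska [9] and, in the positively homogeneous case, by Zhao and Isac [15]. Isac and Németh [8] characterized the absence of a related, regular type of family.

A second line of work compares $f$ with a limit mapping at infinity. Gowda and Pang [4] and Flores-Bazán and López [2] obtained sufficient conditions in this way for multivalued problems. Gowda [3], for polynomial mappings, and Gowda and Sossa [5], for weakly homogeneous ones, proved solvability when the homogeneous limit problem has only the zero solution and nonzero degree; see also [11].

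Our starting point is the paper of Obuchowska [12] on mappings whose components are convex outside a compact set. Its main result, Theorem 2.3, excludes an EFE by testing the recession functions two at a time. These functions may be infinite in some directions, and the mapping need not be weakly homogeneous. Example 4.1 below shows that the theorem is false in this generality. We replace it with two results.

Theorem 2.1 determines exactly which recession functions exclude an EFE. Sufficiency refines the normalization argument of [2, 4, 15]. The main step is the converse, which constructs a convex mapping with prescribed recession functions and a prescribed asymptotic direction for its EFE.

Theorem 3.1 gives solutions even when an EFE exists. A convex component that is negative at the origin is negative on its whole recession cone, so no solution can cross this cone during a homotopy. Under a regularity condition, the degree therefore splits into several integers, each determined by the recession cones alone. Counting the nonzero integers and removing the remaining solutions follows the pattern of Nielsen–Wecken fixed point theory [10].

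Section 2 treats exceptional families and Section 3 the existence and number of solutions. Examples are given in Section 4 and closing remarks in Section 5.

We write $I=\{1,\dots,n\}$, $e=(1,\dots,1)$, $e_j$ for the unit vectors, and $\mathrm{id}$ for the identity. The norm is $\|x\|=\sum_i|x_i|$, which is linear on $\mathbb R^n_+$. Vector inequalities, maxima and limits are componentwise; $z^+=\max(z,0)$ and $z^-=z^+-z$. The support of $x\ge0$ is $\{i\mid x_i>0\}$, and $SOL(f)$ is the solution set of $NCP(f)$. A sequence $x^k\ge0$ has *direction* $y$ if $\|x^k\|\to\infty$ and $x^k/\|x^k\|\to y$.

## 2. Exceptional Families for Mappings with Convex Components

We state the definition of [7] in its equivalent sequential form.

DEFINITION 2.1. An EFE for $f$ is a sequence $x^k\ge 0$ such that $\|x^k\|\to\infty$ and $x^k\in SOL(f+\mu_k\,\mathrm{id})$ for some numbers $\mu_k>0$.

LEMMA 2.1. [7]. *If a continuous mapping $f$ has no EFE, then $NCP(f)$ has a solution.*

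A *convex mapping* is a continuous $g:\mathbb R^n_+\to\mathbb R^n$ with convex components. Its *recession mapping* $h=g^\infty$ is given by $h(y)=\lim_{t\to\infty}g(ty)/t$ for $y\ge0$, and all its components equal $+\infty$ off $\mathbb R^n_+$. We use the following facts from [13, Theorems 8.5, 10.2 and 13.2].

- Each $h_i$ is proper, lower semicontinuous and sublinear, and is the supremum of its linear minorants.
- $g(x)\le g(z)+h(x-z)$ for $x,z\ge0$.
- A finite lower semicontinuous convex function on $\mathbb R^n_+$ is continuous.

From now on $h$ is the recession mapping of some convex mapping, and
$$K_i=\{y\ge0\mid h_i(y)\le0\}$$
are its recession cones. Let $\mathcal C(h)$ be the set of continuous mappings that agree outside a compact set with a convex mapping $g$ satisfying $g^\infty=h$.

LEMMA 2.2. *(i) A continuous mapping belongs to some class $\mathcal C(h)$ if and only if its components are convex on a convex set $\mathbb R^n_+\setminus D$ with $D$ compact, as assumed in [12].*

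*(ii) If $f\in\mathcal C(h)$, then for each $R>0$ there is a number $C_R$ with*
$$f(x)\le C_Re+h(x-z)\qquad(x,z\ge0,\ \|z\|\le R),\tag{1}$$
*and every sequence $x^k$ with direction $y$ satisfies*
$$\liminf_k f(x^k)/\|x^k\|\ge h(y).\tag{2}$$

*Proof.* (i) For necessity take $D=\{x\ge0\mid\|x\|\le R\}$ with $R$ large. Conversely, let $f_i$ be convex on $\{x\ge0\mid\|x\|\ge R\}$. It has an affine minorant there. Hence, for large $M$, the affine function $\ell(x)=M(R+2-\|x\|)$ exceeds $f_i$ when $\|x\|\le R+1$ and lies below $f_i$ when $\|x\|$ is large. The function $\max(f_i,\ell)$ is locally convex, hence convex, and equals $f_i$ outside a compact set.

(ii) Let $g$ be a convex mapping that agrees with $f$ outside a compact set. Then $f-g$ is bounded, which gives (1). For fixed $s>0$ and large $k$, convexity gives
$$\frac{g(x^k)-g(0)}{\|x^k\|}\ge\frac{g(sx^k/\|x^k\|)-g(0)}{s}.$$
Letting $k\to\infty$ and then $s\to\infty$ proves (2). □

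DEFINITION 2.2. Let $x^k\ge0$ have direction $y$ and common support $J$, and let $\mu_k\ge0$ converge to $\mu<\infty$. The sequence $(x^k,\mu_k)$ is *critical* for $h$ if

(C1) $h_i(y)+\mu y_i\le0$ for all $i\in J$;

(C2) for every $i\in I$ and $R>0$,
$$\inf\{h_i(x^k-z)+\mu_kx_i^k\mid k\ge1,\ z\ge0,\ \|z\|\le R\}>-\infty .$$

It is *null* if all $\mu_k$ are zero.

The definition involves only $h$. Condition (C1) implies $y\in K_i$ for $i\in J$. Taking $z=0$ in (C2) and dividing by $\|x^k\|$ gives
$$\liminf_k h_i(x^k/\|x^k\|)+\mu y_i\ge0\qquad(i\in I).\tag{3}$$

LEMMA 2.3. *Let $f,g\in\mathcal C(h)$ and $f^k=(1-\theta_k)f+\theta_kg+q^k$, where $\theta_k\in[0,1]$ and the vectors $q^k$ are bounded. If $\mu_k\ge0$, $x^k\in SOL(f^k+\mu_k\,\mathrm{id})$ and $\|x^k\|\to\infty$, then $(x^k,\mu_k)$ has a critical subsequence.*

*Proof.* Pass to a subsequence with a direction $y$ and a common support $J$. The mappings $f^k$ satisfy (1) uniformly in $k$, and (2) holds with $f^k(x^k)$ in place of $f(x^k)$. For $i\in J$ we have $f_i^k(x^k)=-\mu_kx_i^k$. Applying (2) to an index with $y_i>0$ shows that $\mu_k$ is bounded, so we may assume $\mu_k\to\mu$. Now (2) gives (C1). Condition (C2) follows from (1) and $f^k(x^k)+\mu_kx^k\ge0$. □

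The next two lemmas provide the converse.

LEMMA 2.4. *If $(x^k,\mu_k)$ is critical, there is a convex mapping $F$ with $F^\infty=h$ and $F(x^k)+\mu_kx^k\ge0$ for all $k$.*

*Proof.* The infimum in (C2) is nonincreasing in $R$. Hence there is a finite, convex, nondecreasing function $\varphi$ on $[0,\infty)$ with $\varphi(t)/t\to\infty$ and
$$\varphi(\|z\|)+h_i(x^k-z)+\mu_kx^k_i\ge0\qquad\text{for all } i,\ k\text{ and } z\ge0.$$
Define
$$F_i(x)=\min_{0\le z\le x}\{\varphi(\|z\|)+h_i(x-z)\}.$$
This function is convex and lower semicontinuous. It is finite, as the choice $z=x$ shows, and hence continuous. The required inequality holds by the choice of $\varphi$.

Taking $z=0$ gives $F_i\le\varphi(0)+h_i$. If $p$ is a linear minorant of $h_i$, then
$$F_i(x)\ge p(x)+\min_{z\ge0}\{\varphi(\|z\|)-p(z)\},$$
and the last minimum is finite. Therefore $F^\infty=h$. □

LEMMA 2.5. *Let $F$ be a convex mapping with $F^\infty=h$, let $x^k$ have direction $y$, and let $L\subset I$. For $i\in L$, suppose the numbers $v_i^k$ satisfy*
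$$F_i(x^k)-v_i^k\to+\infty,\qquad \liminf_k v_i^k/\|x^k\|\ge h_i(y).$$
*Then there are a convex mapping $f$ and an infinite set $N$ of indices such that $f^\infty=h$, $f_i=F_i$ for $i\notin L$, and $f_i(x^k)=v_i^k$ for $i\in L$, $k\in N$.*

*Proof.* We may assume all $x^k\ne0$. Fix $i\in L$. If $p$ is linear, $p\le h_i$ and $\varepsilon>0$, the second hypothesis gives
$$v_i^l-p(x^l)+\varepsilon\|x^l\|\to+\infty\qquad(l\to\infty).\tag{4}$$

Choose an affine minorant $a_k$ of $F_i$ with $a_k(x^k)\ge F_i(x^k)-1$. Its linear part is a minorant of $h_i$. Put
$$\ell_k(x)=a_k(x)-\frac{\|x\|}{\|x^k\|}-c_k,$$
with $c_k$ determined by $\ell_k(x^k)=v_i^k$. Then $c_k\ge F_i(x^k)-v_i^k-2\to\infty$. Since $\ell_k\le F_i-c_k$, the functions $\ell_k$ tend to $-\infty$ uniformly on bounded sets.

Thus, for fixed $l$, the inequality $\ell_k(x^l)\le v_i^l$ holds for all large $k$. By (4), for fixed $k$ it holds for all large $l$. Choosing indices inductively, we obtain an infinite set $N$, the same for all $i\in L$, such that it holds for all $k,l\in N$.

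Let $p_1,p_2,\dots$ be linear minorants of $h_i$ with supremum $h_i$, each repeated infinitely often. Put
$$b_m(x)=p_m(x)-\|x\|/m-\gamma_m.$$
By (4), we can take $\gamma_m$ so large that $b_m(x^l)\le v_i^l$ for all $l$, and $b_m(x)\le-m$ for $\|x\|\le m$. Define
$$f_i=\max\Big\{\sup_{k\in N}\ell_k,\ \sup_m b_m\Big\}.$$
On each bounded set this is a maximum of finitely many affine functions, so $f_i$ is continuous and convex. By construction $f_i(x^l)=v_i^l$ for $l\in N$. All the linear parts are minorants of $h_i$, so $f_i^\infty\le h_i$. The inequalities $f_i\ge b_m$ give $f_i^\infty\ge h_i$. □

THEOREM 2.1. *The following statements are equivalent.*

*(i) No mapping in $\mathcal C(h)$ has an EFE.*

*(ii) No convex mapping with recession mapping $h$ has an EFE.*

*(iii) There is no critical sequence for $h$.*

*When they hold, $SOL(f)$ is nonempty and compact for every $f\in\mathcal C(h)$.*

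*Proof.* Lemma 2.3 shows that (iii) implies (i), and together with Lemma 2.1 it gives the last assertion. Clearly (i) implies (ii).

Suppose that $(x^k,\mu_k)$ is critical. Pass to a subsequence along which each coordinate is either bounded or tends to infinity, and replace the bounded coordinates by zero. This subtracts a bounded nonnegative vector from $x^k$, so the direction and (C2) are preserved. The support can only shrink, so (C1) is preserved too. We may therefore assume that
$$t_k=\min_{i\in J}x_i^k\to\infty.$$

Take $F$ from Lemma 2.4. Put $\nu_k=\mu_k+t_k^{-1/2}>0$ and $v_i^k=-\nu_kx_i^k$ for $i\in J$. Then
$$F_i(x^k)-v_i^k\ge t_k^{-1/2}x_i^k\to\infty,\qquad v_i^k/\|x^k\|\to-\mu y_i\ge h_i(y).$$
Lemma 2.5 with $L=J$ gives a convex mapping $f$ with $f^\infty=h$. For $k\in N$ it satisfies $f_i(x^k)=-\nu_kx_i^k$ when $i\in J$, and $f_i(x^k)=F_i(x^k)\ge0$ when $i\notin J$. Hence $f$ has an EFE, and (ii) fails. □

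Null critical sequences have a similar exact meaning.

THEOREM 2.2. *There is no null critical sequence for $h$ if and only if $\bigcup_{q\in Q}SOL(f+q)$ is bounded for every convex mapping $f$ with $f^\infty=h$ and every bounded set $Q\subset\mathbb R^n$.*

*Proof.* Lemma 2.3 gives boundedness when there is no such sequence. Conversely, let $x^k$ be a null critical sequence and take $F$ from Lemma 2.4. Along a subsequence, each of the nonnegative sequences $F_i(x^k)$, $i\in J$, is bounded or tends to infinity. Apply Lemma 2.5 with $v_i^k=0$ to the set $L$ of indices of the second kind. Put $q_i^k=-F_i(x^k)$ for $i\in J\setminus L$, and $q_i^k=0$ otherwise. Then $q^k$ is bounded and $x^k\in SOL(f+q^k)$ for $k\in N$. □

For finite $h$, the criterion reduces to the exceptional regularity condition of Zhao and Isac [15].

COROLLARY 2.1. *Let $h$ be finite on $\mathbb R^n_+$. A critical sequence exists if and only if $y\in SOL(h+\mu\,\mathrm{id})$ for some $y\ne0$ and $\mu\ge0$. The direction of a null critical sequence belongs to $SOL(h)$.*

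*Proof.* Since $h$ is continuous, (C1) and (3) show that the direction of a critical sequence belongs to $SOL(h+\mu\,\mathrm{id})$. Conversely, given $y$ and $\mu$, the points $ky$ form an EFE for the convex mapping $x\mapsto h(x)-y$, with multipliers $\mu+1/k$. □

We now compare with [12]. Let $f\in\mathcal C(h)$ be convex on $\mathbb R^n_+\setminus D$. There, $I_1$ is the set of pairs $j\ne k$ such that $K_j\cap K_k\ne\{0\}$ and $f_j,f_k$ are both negative at some point of $\mathbb R^n_+\setminus D$. The set $Y_{I_1}$ consists of the vectors $y$ such that, for some $(j,k)\in I_1$,
$$y\in K_j\cap K_k,\qquad(y_j,y_k)\ne0,\qquad y_jh_k(y)=y_kh_j(y).$$
Theorems 2.2 and 2.3 of [12] combine a condition on the coordinate axes with $I_1=\emptyset$ and $Y_{I_1}=\emptyset$, respectively. The next corollary recovers the former and gives a correct form of the latter.

COROLLARY 2.2. *Suppose that no coordinate axis contains an EFE for $f$, and that no critical sequence has a support $J$ with $|J|\ge2$ all of whose pairs lie in $I_1$. Then $f$ has no EFE.*

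*The second hypothesis holds if $I_1=\emptyset$. It also holds if $Y_{I_1}=\emptyset$ and $h_j$ is finite on $\mathbb R^n_+$ for every $j$ occurring in $I_1$.*

*Proof.* By Lemma 2.3, an EFE has a critical subsequence. Its support $J$ has at least two elements. For $j\in J$ we have $f_j(x^k)<0$ and $y\in K_j$, so all pairs from $J$ lie in $I_1$. This proves the first assertion.

For a critical sequence with such a support, the finiteness assumption, (C1) and (3) give $h_j(y)=-\mu y_j$ for $j\in J$. Taking a pair from $J$ with $y_j>0$, we obtain $y\in Y_{I_1}$. □

Quadratic components, which generally violate the finiteness assumption, admit a finite test.

COROLLARY 2.3. *Let $f_i(x)=x^TQ_ix+a_i^Tx-b_i$ with $Q_i$ symmetric positive semidefinite. Suppose that for no $J\subset I$ are there $\mu\ge0$ and a nonzero $y\ge0$, vanishing off $J$, such that*
$$Q_iy=0,\quad a_i^Ty+\mu y_i\le0\qquad(i\in J),$$
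$$a_i^Ty+\mu y_i\ge0\qquad\text{whenever } Q_ie_j=0\text{ for all } j\in J.$$
*Then $f$ has no EFE, and $SOL(f)$ is nonempty and compact.*

*Proof.* For $y\ge0$ we have $h_i(y)=a_i^Ty$ if $Q_iy=0$, and $h_i(y)=+\infty$ otherwise. By (C1) and (3), a critical sequence would solve this system. □

## 3. Existence and Number of Solutions in the Presence of Exceptional Families

Let $W$ be relatively open in $\mathbb R^n_+$, and let $SOL(f)\cap W$ be compact. The zeros of the normal mapping $z\mapsto f(z^+)-z^-$ are the points $x-f(x)$ with $x\in SOL(f)$. Denote by $d(f,W)$ its Brouwer degree at $0$ on $\{z\mid z^+\in W\}$. We use the standard properties of this degree [1, Section 2.1].

- It is additive in $W$, and $d(f,W)\ne0$ implies that $W$ contains a solution.
- It is invariant under homotopies whose solutions in $W$ stay in a compact subset of $W$.
- $d(\mathrm{id},\mathbb R^n_+)=1$.
- A solution $x$ with support $J$ contributes $\operatorname{sign}\det f'(x)_{JJ}$, provided that $f$ is smooth near $x$, $x+f(x)>0$, and this determinant is nonzero.

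For $P\subset I$, put
$$\Omega_P=\mathbb R^n_+\setminus\bigcup_{i\in P}K_i,\qquad \mathcal C_P(h)=\{f\in\mathcal C(h)\mid f_i<0\text{ on }K_i\text{ for all } i\in P\}.$$
For $f\in\mathcal C_P(h)$ we have $SOL(f)\subset\Omega_P$. A convex mapping $f$ with $f^\infty=h$ satisfies $f\le f(0)+h$. It therefore *belongs to $\mathcal C_P(h)$ exactly when $f_i(0)<0$ for all $i\in P$.*

DEFINITION 3.1. The connected components of $\Omega_P$ are called *chambers*. A union $W$ of chambers is *regular* if it contains no null critical sequence. Its *index* is then
$$\operatorname{ind}W=d(\delta-e,W),\qquad\text{where }\delta_i(x)=\operatorname{dist}(x,K_i).$$

Chambers are relatively open and invariant under positive scaling. For $P=\emptyset$ the only chamber is $\mathbb R^n_+$. By (C1), $W$ is regular if its closure contains no $y\ne0$ such that $y\in K_i$ for all $i$ in the support of $y$.

The index depends only on $W$ and the cones $K_i$. The next lemma shows that it is well defined and can be computed from any member of the class.

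LEMMA 3.1. *Let $W$ be a regular union of chambers and $f\in\mathcal C_P(h)$. Then $SOL(f)\cap W$ and $SOL(\delta-e)\cap W$ are compact, and $d(f,W)=\operatorname{ind}W$.*

*Proof.* Choose a convex mapping $g$ with $g^\infty=h$ and $g(0)<0$. Join $f$ to $g$, and $g$ to $\delta-e$, by linear homotopies. Along both, the $i$-th component is negative on $K_i$ for $i\in P$. The relative boundary of $W$ lies in $\bigcup_{i\in P}K_i$, so no solution lies on it. It remains to bound the solutions in $W$. For the first homotopy this follows from Lemma 2.3.

Suppose that the second homotopy has solutions $x^k\in W$ with direction $y$ and common support $J$. Every one of its components is negative on the corresponding cone, so $x^k\in\Omega_I$. If $y\notin K_i$, then $g_i(x^k)\to\infty$ by (2), and also $\delta_i(x^k)\to\infty$. This is impossible for $i\in J$. Hence (C1) holds with $\mu=0$.

The set $\{x\in\mathbb R^n\mid h(x)>0\}$ is an open cone containing each $x^k$. We can therefore choose $\lambda_k\ge1$ such that $h(\lambda_kx^k-z)>0$ whenever $\|z\|\le k$. Then $\lambda_kx^k$ satisfies (C2) with $\mu_k=0$. It is a null critical sequence in $W$, contrary to regularity. □

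LEMMA 3.2. *Let $W\subset\mathbb R^n_+$ be relatively open and connected, and let $S=SOL(f)\cap W$ be compact. Then $f$ can be changed continuously on a compact subset of $W$ so that $W$ contains no solution if $d(f,W)=0$, and exactly one solution otherwise.*

*Proof.* Assume $S\ne\emptyset$. Any change on a compact subset of $W$ preserves the degree, by the linear homotopy.

We first move the solutions off the boundary of the orthant. Take a continuous $\chi:\mathbb R^n_+\to[0,1]$ that vanishes outside a compact set $T\subset W$ and equals $1$ near $S$. Choose $\varepsilon>0$ so that points of $\mathbb R^n_+$ within distance $n\varepsilon$ of $T$ lie in $W$, and those within distance $n\varepsilon$ of $S$ have $\chi=1$. Choose $M>0$ with $M\varepsilon>f_i(u)$ for all $u\in S$ and $i\in I$. Put
$$r(x)=x-\varepsilon\chi(x)e,\qquad\tilde f(x)=f(r(x)^+)-Mr(x)^-.$$
Then $\tilde f=f$ off $T$.

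Let $x\in SOL(\tilde f)\cap W$ and $u=r(x)^+$, so that $u\in W$ and $\|u-x\|\le n\varepsilon$. We have $f(u)=\tilde f(x)+Mr(x)^-\ge0$. If $u_i>0$, then $x_i>0$ and $r_i(x)^-=0$, so $f_i(u)=0$. Thus $u\in S$, and consequently $\chi(x)=1$. If some $x_i$ were zero, we would get $\tilde f_i(x)=f_i(u)-M\varepsilon<0$. Hence $x>0$.

The solutions in $W$ are now the zeros of $\tilde f$ in the connected open set $G=\{x\in W\mid x>0\}$. They form a compact set, and the Brouwer degree of $\tilde f$ on $G$ is $d(f,W)$.

The rest is the classical argument of Hopf [6, Chapter 5]. By smooth approximation and Sard's theorem, a change on a compact subset of $G$ makes the zero set finite. Since $G$ is connected, this finite set lies in the interior of a closed ball $B$ smoothly embedded in $G$. Extending the values on $\partial B$ radially to $B$ leaves exactly one zero. If the degree is zero, Hopf's theorem extends these values to $B$ without zeros. For $n=1$, degree zero simply means that the signs at the two ends of $B$ agree. □

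THEOREM 3.1. *Let $P\subset I$.*

*(i) If $W$ is a regular chamber and $\operatorname{ind}W\ne0$, then $SOL(f)\cap W$ is nonempty and compact for every $f\in\mathcal C_P(h)$.*

*(ii) If $\Omega_P$ is regular, the number $N_P$ of chambers with nonzero index is finite, and*
$$\min_{f\in\mathcal C_P(h)}|SOL(f)|=N_P .$$
*Every $f\in\mathcal C_P(h)$ can be changed on a compact subset of $\Omega_P$ so as to attain this minimum.*

*(iii) If $\mathbb R^n_+$ is regular, the indices of the chambers add up to $\operatorname{ind}\mathbb R^n_+$. If, in addition, some $f\in\mathcal C(h)$ has no EFE, this sum is $1$.*

*Proof.* Part (i) follows from Lemma 3.1.

(ii) The compact set $SOL(f)\subset\Omega_P$ meets only finitely many chambers. By (i), it meets every chamber with nonzero index. Apply Lemma 3.2 in each chamber that it meets. The resulting mapping belongs to $\mathcal C_P(h)$ and has exactly $N_P$ solutions.

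(iii) The first assertion follows from additivity, since $SOL(\delta-e)\subset\Omega_P$. For the second, consider the homotopy $(1-\theta)f+\theta\,\mathrm{id}$. Its solutions are bounded for $\theta=0$ by regularity, and for $\theta=1$ trivially. An unbounded sequence of solutions with $0<\theta_k<1$ would yield an EFE with multipliers $\theta_k/(1-\theta_k)$. Hence $d(f,\mathbb R^n_+)=1$. □

COROLLARY 3.1. *Let $f$ be a convex mapping, $h=f^\infty$ and $P=\{i\mid f_i(0)<0\}$. Then $NCP(f)$ has a solution in every regular chamber with nonzero index.*

*Proof.* We have $f\in\mathcal C_P(h)$, so Theorem 3.1(i) applies. □

For $P=\emptyset$ and finite $h$, Theorem 3.1(i) is a case of the degree theorem of [5]. In general it allows infinite recession functions and asks for regularity in one chamber only. By (iii), the absence of an EFE can, in the regular case, detect only the total index $1$.

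## 4. Examples

EXAMPLE 4.1 (A counterexample to Theorem 2.3 of [12]). Let $n=2$, $D=\emptyset$, and
$$f_1(x)=\big((x_1-x_2)^+\big)^2-1,\qquad f_2(x)=\big((x_2-x_1)^+\big)^2-x_1-1 .$$
Both functions are convex and continuously differentiable. We have $h_1=0$ on $K_1=\{0\le x_1\le x_2\}$ and $h_2=-x_1$ on $K_2=\{0\le x_2\le x_1\}$. Each $h_i$ equals $+\infty$ off $K_i$.

Since $f(0)<0$ and $(1,1)\in K_1\cap K_2$, hypotheses (i) and (iii) of that theorem hold. Hypothesis (ii) holds because $e_1\notin K_1$ and $e_2\notin K_2$. The cone $K_1\cap K_2$ is the ray through $y=(1,1)$, where
$$y_1h_2(y)=-1\ne0=y_2h_1(y).$$
Hence $Y_{I_1}=\emptyset$, which is hypothesis (iv).

Nevertheless, the problem is infeasible, since $f_i<0$ on $K_i$ and the two cones cover the orthant. The proof in [12] identifies the limit of $f_j(x^r)/\|x^r\|$ with $h_j(y)$, whereas only inequality (2) is available. Our criterion detects the failure: $x^k=(k^2,k^2+k)$ is a null critical sequence.

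EXAMPLE 4.2 (Exponentially many solutions). Let $n\ge2$, $1/n<c<1/(n-1)$ and $\ell_i(x)=x_i-c\|x\|$. Consider any convex mapping $f$ with $f(0)<0$ and $K_i=\{x\ge0\mid\ell_i(x)=0\}$. One instance is $f_i(x)=\ell_i(x)^2-a_i^Tx-1$ with $a_i\ge0$. We claim that *$f$ has no EFE and $NCP(f)$ has at least $2^n-1$ solutions.*

The direction of a critical sequence with support $J$ would satisfy $y_i=c\|y\|$ for $i\in J$ and vanish off $J$. This forces $c|J|=1$, which is impossible. So there is no critical sequence, for any recession mapping with these cones.

Take $P=I$. For a proper subset $S$ of $I$, put
$$W_S=\{x\ge0\mid\ell_i(x)>0\ (i\in S),\ \ell_i(x)<0\ (i\notin S)\}.$$
This convex set is a chamber if it is nonempty. Its index depends only on the cones, so we may compute it with the mapping $|\ell_i|-b_i$. Here $b_i=\varepsilon$ for $i\in S$ and $b_i=1$ otherwise, where $\varepsilon>0$ satisfies $c(n-1)(1+\varepsilon)<1$.

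Let $x\in W_S$ be a solution and put $\sigma=c\|x\|$. Feasibility at an index outside $S$ gives $\sigma\ge1$. Complementarity gives $x_i=\sigma+\varepsilon$ on $S$ and $x_i\in\{0,\sigma-1\}$ off $S$. If some coordinate vanished, then $\sigma/c\le(n-1)(1+\varepsilon)\sigma$, a contradiction. Thus $x>0$, and summing the coordinates yields
$$\sigma=\frac{n-|S|-\varepsilon|S|}{n-1/c}.$$
This number exceeds $1$, because the numerator is at least $1-\varepsilon(n-1)>n-1/c>0$. Hence $W_S$ contains exactly one solution. Its Jacobian determinant is $\pm(1-cn)\ne0$, so $\operatorname{ind}W_S=\pm1$. Corollary 3.1 proves the claim.

The total degree is $1$ and by itself guarantees only one solution. For the quadratic instance with $n\ge3$ and all $a_i=0$, we have $Y_{I_1}\ne\emptyset$, so the test of [12] does not apply either.

EXAMPLE 4.3 (Solvability with degree zero). Let $n=3$ and $h(x)=\max(Ax,Bx)$ on $\mathbb R^3_+$, where
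$$A=\begin{pmatrix}1&-4&-4\\1&-5&-2\\1&-2&-5\end{pmatrix},\qquad B=\begin{pmatrix}-3&2&-3\\-3&1&-3\\-3&2&-3\end{pmatrix}.$$
We claim that *$NCP(f)$ is solvable for every convex mapping with $f^\infty=h$, although $\operatorname{ind}\mathbb R^3_+=0$.*

For nonzero $x\ge0$, we have $Bx<0$ if $x_1\ge x_2$, and $Ax<0$ if $x_2\ge x_1$. Put $b=(1,2,2)$, and let $x\ne0$ solve $NCP(h-\tau b)$ with $\tau\in\{0,1\}$.

If $x_1\ge x_2$, then $h(x)=Ax$. The first row forces $x_1>0$, so $x_1=\tau+4x_2+4x_3$. The remaining two components are $2x_3-x_2-\tau$ and $2x_2-x_3-\tau$. Their nonnegativity and $x\ne0$ force $x_2,x_3>0$. Hence both vanish and $x=\tau(9,1,1)$.

If $x_2\ge x_1$, then $h(x)=Bx$. The second row forces $x_2>0$, so $x_2=2\tau+3x_1+3x_3$. The other two components equal $x_2+\tau$ and $x_2$, which are positive. Hence $x=\tau(0,2,0)$.

The case $\tau=0$ and Corollary 2.1 show that $\mathbb R^3_+$ is regular. For $\tau=1$ there are exactly two solutions. The point $(9,1,1)$ contributes $\operatorname{sign}\det A=-1$, and $(0,2,0)$ contributes $+1$. Thus $\operatorname{ind}\mathbb R^3_+=0$.

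Now let $f$ be convex with $f^\infty=h$. If $f(0)\ge0$, the origin is a solution. Otherwise $P=\{i\mid f_i(0)<0\}$ is nonempty. Every $K_i$ contains $\{x\ge0\mid x_1=x_2\}$. Therefore $\Omega_P\cap\{x_1>x_2\}$ and $\Omega_P\cap\{x_1<x_2\}$ are unions of chambers. Since $h-b\in\mathcal C_P(h)$, their indices are $-1$ and $+1$. By Lemma 3.1, $NCP(f)$ has a solution in each.

By Theorem 3.1(iii), every such $f$ has an EFE. By Theorem 3.1(ii) with $P=\emptyset$, it can be made unsolvable by a change on a compact set. Its solvability therefore cannot follow from any criterion that is unaffected by such changes. This includes the absence of an EFE and the degree conditions of [3, 5].

## 5. Final Remarks

Theorem 2.1 is exact both for convex mappings and for the larger class of [12], so no weaker condition on the recession functions alone can exclude an EFE. It concerns all mappings with given recession functions. An individual mapping may be without EFE even when a critical sequence exists, as Corollary 2.2 allows.

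The minimum in Theorem 3.1(ii) is taken over $\mathcal C_P(h)$. We do not claim that it is attained by a mapping convex on the whole orthant. Finding the least number of solutions in that smaller class is left open, as is the extension of the exact criterion to the implicit complementarity problem considered in [12].
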